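\documentclass{article}

\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}

\newtheorem{theorem}{Theorem}
\newtheorem{cond}[theorem]{Condition}

\begin{document}

\title{A Short Consistency Proof for the Compact Linearization of
Binary Quadratic Problems subject to Linear Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Mallach showed that a binary quadratic problem can be linearized by
multiplying linear equations with positive coefficients by suitably chosen
variables. We give a simpler proof of this theorem. It reads a contradiction
off the signs in a single vanishing sum, and needs neither a preliminary
statement nor a case distinction on the values of the factors. The argument
also covers certain equations with coefficients of both signs, such as flow
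conservation in an acyclic digraph.
\end{abstract}

\section{Introduction}

A binary quadratic problem becomes a mixed-integer linear program once each
product $x_i x_j$ is replaced by a variable $y_{ij} \in [0,1]$ that linear
constraints force to take the right value. Following the work
of~\citet{Fortet60}, \citet{GloverWoolsey74} achieved this with the now
standard inequalities
\begin{align}
  y_{ij} \le x_i, \qquad y_{ij} \le x_j, \qquad y_{ij} \ge x_i + x_j - 1.
  \label{std}
\end{align}

Often, fewer constraints suffice if the variables $x \in \{0,1\}^N$,
$N = \{1,\dots,n\}$, have to satisfy linear equations
\begin{align}
  \sum_{h \in A_k} a_h^k x_h &= b^k && \mbox{for all } k \in K,
  \label{orig}
\end{align}
where $A_k \subseteq N$ and all $a_h^k$ and $b^k$ are positive reals. The
\emph{compact linearization} multiplies these equations by some of the
variables and omits~(\ref{std}). It is a sparse form of the
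reformulation-linearization technique (RLT) of~\citet{AdamsSherali86}.
\citet{Liberti2007} introduced it for assignment constraints, and
\citet{Mallach2016} revised the rules for choosing the multipliers. The main
theorem of~\citet{Mallach2017} states that these rules yield a correct
linearization for all equations~(\ref{orig}). An extension to inequalities
is given in~\citet{Mallach2018}.

The proofs in~\citet{Mallach2017,Mallach2018} have two stages. The first
shows, with one equation per factor, that $y_{ij} = 0$ if $x_i = 0$ or
$x_j = 0$. The second treats the case $x_i = x_j = 1$. It separates $y_{ij}$
from the rest of an equation, and argues that a deficit $y_{ij} < 1$ would
have to be made up by a variable that the first stage has fixed to zero.
\citet[Theorems~3 and~11]{PunnenKaur2024} use the same two stages for
aggregations of~(\ref{std}), and phrase the second in terms of summands of
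opposite sign. These are the closest earlier arguments we know of.

In this paper, we prove the theorem in one stage. The idea that a deficit
requires a surplus is taken from the works just cited. We apply it to the
errors $y_{hj} - x_h x_j$ which, as is familiar from the RLT, satisfy the
homogeneous version of~(\ref{orig}) whatever the value of $x_j$. The
simplification comes from drawing a conclusion from the deficit as well as
from the surplus: the former determines $x_j$, so that no cases have to be
set up or settled beforehand. We then identify the one consequence of
positivity that the proof needs, and close with some applications.

\section{Compact Linearization}\label{s:CmpLin}

We use the setting of~\citet{Mallach2017}. The objective function and any
further constraints of the problem play no role. For each $k \in K$, let
$B_k \subseteq N$ index the variables by which the $k$-th equation is
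multiplied. The products that arise are indexed by
$$\bar{Q} = \bigcup_{k \in K} \big( (A_k \times B_k) \cup (B_k \times A_k) \big),
  \qquad Q = \{ (i,j) \in \bar{Q} \mid i \le j \}.$$
There is one continuous variable $y_{ij} \in [0,1]$ for each $(i,j) \in Q$,
and $y_{ji}$ is another name for the same variable. Substituting these
variables for the products gives
\begin{align}
  \sum_{h \in A_k} a_h^k y_{hj} &= b^k x_j
  && \mbox{for all } k \in K,\; j \in B_k. \label{lin}
\end{align}
An \emph{integer solution} consists of vectors $x \in \{0,1\}^N$ and
$y \in [0,1]^Q$ that satisfy~(\ref{orig}) and~(\ref{lin}). Mallach's
requirements on the sets $B_k$ are the following.

\begin{cond}\label{c1}
Every $(i,j) \in Q$ lies in $A_k \times B_k$ for some $k \in K$.
\end{cond}
\begin{cond}\label{c2}
Every $(i,j) \in Q$ lies in $B_\ell \times A_\ell$ for some $\ell \in K$.
\end{cond}

Together, they say that every $(i,j) \in \bar{Q}$ lies in some
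$A_k \times B_k$.

\begin{theorem}[{\citealp[Theorem~3]{Mallach2017}}]\label{thm:main}
Under Conditions~\ref{c1} and~\ref{c2}, every integer solution satisfies
$y_{ij} = x_i x_j$, and hence the inequalities~(\ref{std}), for all
$(i,j) \in Q$.
\end{theorem}
\begin{proof}
Suppose not. Among the pairs $(i,j) \in \bar{Q}$ with $y_{ij} \neq x_i x_j$,
choose one with $x_j$ smallest, and let $k$ be such that
$(i,j) \in A_k \times B_k$. Subtracting $x_j$ times~(\ref{orig})
from~(\ref{lin}) gives
\begin{align}
  \sum_{h \in A_k} a_h^k \, (y_{hj} - x_h x_j) = 0. \tag{$*$}\label{err}
\end{align}
The summand for $h = i$ is nonzero, so there are a negative and a positive
summand. That is, for some $p, q \in A_k$,
\begin{align}
  0 \le y_{pj} < x_p x_j \qquad \mbox{and} \qquad x_q x_j < y_{qj} \le 1.
  \tag{$**$}\label{signs}
\end{align}
As $x$ is binary, the first chain gives $x_j = 1$, and then the second gives
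$x_q = 0$. Thus the pair $(j,q) \in \bar{Q}$ has $y_{jq} \neq x_j x_q$ and
$x_q < x_j$, contrary to the choice of $(i,j)$.
\end{proof}

The sets $A_k$ may overlap, and squares $y_{jj}$ need no separate treatment
since the proof does not assume any indices to be distinct.

The two conditions are also described as necessary in~\citet{Mallach2017},
although the theorem stated there does not include this, and
in~\citet[Theorem~4]{Mallach2018}. We do not assert this converse because,
taken literally, it fails when one of the equations is redundant. Consider
$x_1 + x_2 = 1$ and $x_3 + x_4 = 1$ with $B_1 = \{3,4\}$ and $B_2 = \{1\}$.
Then~(\ref{lin}) reads
$$y_{13} + y_{23} = x_3, \qquad y_{14} + y_{24} = x_4, \qquad
  y_{13} + y_{14} = x_1,$$
and Condition~\ref{c2} is violated by $(2,3) \in Q$. However, adding the
first two equations and subtracting the third gives
$y_{23} + y_{24} = 1 - x_1 = x_2$. The system is therefore equivalent to the
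one for $B_2 = \{1,2\}$, which is consistent by Theorem~\ref{thm:main}.

Positivity of the coefficients entered the proof only in the step
from~(\ref{err}) to~(\ref{signs}), and the signs of the $b^k$ did not enter
at all. This permits a more general statement. For $j \in N$, let $N_j$ be
the union of the sets $A_k$ with $j \in B_k$.

\begin{theorem}\label{thm:signs}
Theorem~\ref{thm:main} remains true for arbitrary real $a_h^k$ and $b^k$ if,
for each $j \in N$, the only nonnegative solution $u \in \mathbb{R}^{N_j}$ of
\begin{align}
  \sum_{h \in A_k} a_h^k u_h &= 0
  && \mbox{for all } k \in K \mbox{ with } j \in B_k \label{hom}
\end{align}
is $u = 0$.
\end{theorem}
\begin{proof}
Choose $(i,j)$ as before and put $u_h = y_{hj} - x_h x_j$ for $h \in N_j$.
Since~(\ref{err}) holds for every $k$ with $j \in B_k$, both $u$ and $-u$
solve~(\ref{hom}). As $u_i \neq 0$, neither of them is nonnegative.
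Hence~(\ref{signs}) holds for some $p,q \in N_j$, and the pair $(j,q)$ yields
the same contradiction.
\end{proof}

\section{Applications}\label{s:Apps}

We check the hypotheses for three RLT-type formulations, none of which is
claimed to be new. The first two are the examples of~\citet{Mallach2017}.

\subsection{Quadratic Assignment Problem}

Multiplying every assignment constraint by every variable gives the
equations of~\citet{FriezeYadegar83}, with the two orders of each product
identified. Here $B_k = N$ for all $k$, and the sets $A_k$ cover $N$. Both
conditions thus hold, and Theorem~\ref{thm:main} applies.

\subsection{Symmetric Quadratic Traveling Salesman Problem}

Let $\delta(v)$ be the set of edges at a vertex $v$. For the degree equations
$\sum_{e \in \delta(v)} x_e = 2$, the choice $B_v = A_v = \delta(v)$
satisfies both conditions. \citet{FischerH13} use the constraints
\begin{align*}
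  \sum_{e \in \delta(v) \setminus \{f\}} y_{ef} &= x_f
  && \mbox{for all vertices } v \mbox{ and all } f \in \delta(v).
\end{align*}
These turn into~(\ref{lin}) on setting $y_{ff} = x_f$. For binary $x$
satisfying the degree equations and $0 \le y \le 1$, Theorem~\ref{thm:main}
therefore gives $y_{ef} = x_e x_f$ for all adjacent edges $e$ and $f$.

\subsection{Quadratic Shortest Path Problem}

The $s$-$t$ paths of an acyclic digraph are described by binary arc variables
and one flow conservation equation per vertex, with coefficients $\pm 1$.
Multiplying each equation by each variable satisfies both conditions, and the
solutions of~(\ref{hom}) are the circulations. A nonzero nonnegative
circulation would have a directed cycle in its support, so
Theorem~\ref{thm:signs} applies.

\section{Conclusion}\label{s:Concl}

The consistency of the compact linearization follows from one observation: an
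equation that contains a wrong value contains one that is too small and one
that is too large. Applied to a single equation with smallest multiplier, it
proves Mallach's theorem in full generality. It also shows that positive
coefficients can be replaced by the weaker requirement that the equations
sharing a multiplier have no nonzero nonnegative homogeneous solution.

\end{document}
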